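# Sampling Is Communication-Optimal for Two-Party Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties can learn a class of VC dimension $d$ to excess error $\epsilon$ by exchanging $O(d/\epsilon^2)$ of their examples. On realizable data, interaction reduces the dependence on $1/\epsilon$ to a logarithm. On arbitrary data, the best published lower bounds in the model of Kane, Livni, Moran and Yehudayoff are $\tilde\Omega(d)$ and $\tilde\Omega(1/\epsilon)$. We close this gap, up to a universal constant, whenever $d\ge 24\log_2(1/\epsilon)$. First, we show that for decision stumps of VC dimension $d$, every protocol sends $\Omega(d/\epsilon^2)$ examples or $2^{\Omega(d)}$ bits, even if it is randomized, improper and fully interactive. Second, we obtain the $\Omega(d/\epsilon^2)$ bound on instances of size polynomial in $d/\epsilon$. Third, we extend it to worst-group, CVaR and KL-regularized objectives. The proof treats a transcript as a capped reweighting of each party's data and eliminates the weights, which leaves one scalar function per party.

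## 1 Introduction

When training data are held at different sites, the simplest way to learn is to pool a subsample. Much of distributed learning theory asks when interaction can do better. We study this question for agnostic classification, where nothing is assumed about the labels or about how the data are split.

Alice holds a labeled sample $S_A$, Bob holds $S_B$, and $S$ is their concatenation. Given a class $\mathcal H$, they must agree on a classifier $f$, not necessarily in $\mathcal H$, such that

$$
L_S(f)\le \min_{h\in\mathcal H}L_S(h)+\epsilon,\qquad L_S(f):=\frac1{|S|}\sum_{(x,y)\in S}\mathbb 1[f(x)\ne y]. \tag{1}
$$

Following Kane et al. [1], a party pays one unit to send a bit and one unit to send an example from its own sample.

**Table 1.** Communication for classes of VC dimension $d$. The upper bounds count examples and omit bits for side information.

| | Error | Communication |
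|---|---|---|
| Boosting [2, 3] | $\epsilon$, realizable data | $O(d\log(1/\epsilon))$ |
| Smooth boosting [4] | $O(\mathrm{OPT})+\epsilon$ | $O(d\log(1/\epsilon))$ |
| Sampling | $\mathrm{OPT}+\epsilon$ | $O(d/\epsilon^2)$ |
| Discrepancy [1] | $\mathrm{OPT}+\epsilon$ | $\tilde O_d(\epsilon^{-2+2/(d+1)})$ |
| Lower bounds [1] | $\mathrm{OPT}+\epsilon$ | $\tilde\Omega(d)$ and $\tilde\Omega(1/\epsilon)$ |
| **This work**, $d\ge24\log_2(1/\epsilon)$ | $\mathrm{OPT}+\epsilon$ | $\Omega(d/\epsilon^2)$ |

Kane et al. leave the correct dependence on $\epsilon$ open. Their bounds allow, for instance, a protocol of cost $\mathrm{poly}(d)/\epsilon$. Two difficulties stand in the way of ruling this out. An improper learner can combine many mediocre hypotheses without ever identifying a good one. Also, one example may contain a very large number of bits, and its sender may choose it after inspecting all of its data. Lower bounds on bits therefore do not transfer directly.

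Our approach has a parallel in the work of Guo and Yang [5] on federated group distributionally robust optimization. Their clients are coupled through a constrained, high-dimensional weight vector. They pass to equivalent objectives in which the weights disappear and only a scalar threshold or normalizer is shared, and then bound the drift between local and synchronized quantities. Our lower bound has two analogous steps. A transcript reweights each party's unsent data by a capped density, exactly as a CVaR constraint does. Eliminating the weights leaves one normalizer per party, whose drift we can control.

**For decision stumps**, we let the parties sample from two product distributions that have unknown means and differ in one feature. The normalizers are almost insensitive to that feature. Hence only the transmitted examples can locate it, and they do so at the ordinary statistical rate.

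**For instances of polynomial size**, we combine independent copies of this construction and show that a learner must solve a constant fraction of them.

**For group-robust objectives**, we add a region on which error can be moved freely between the parties. Every objective between the mean and the maximum of the two errors then becomes as hard as (1).

Together, these results determine the worst-case cost of two-party agnostic learning once $d$ is at least logarithmic in $1/\epsilon$.

## 2 Related Work

**Distributed PAC learning.** Balcan et al. [2] and Daumé et al. [3] gave boosting protocols for realizable data. Error $O(\mathrm{OPT})+\epsilon$ is also attainable with logarithmic dependence on $1/\epsilon$ [2, 4]. The closest work is Kane et al. [1], whose agnostic lower bound is a reduction from set disjointness. Filmus et al. [6] extend that reduction and give a protocol whose cost is linear in the number of mistakes of the best hypothesis. None of these lower bounds is superlinear in $1/\epsilon$.

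**Finding a hidden coordinate.** Our instance is a sampled version of the gap-$\ell_\infty$ problem [7, 8], and it resembles Shamir's hide-and-seek problem [9]. The idea of moving both inputs along the diagonal is due to Bar-Yossef et al. [8], and Lemma 4.4 is a continuous form of it. The pointwise estimate behind Lemma 4.2 is the standard level-one inequality. Barnes et al. [10] use such estimates to bound the Fisher information of quantized samples. These works charge for every bit, whereas here a single example is long enough to exceed their lower bounds. Our additions are the treatment of adaptively chosen examples and the application to improper learning.

**Distributionally robust reformulations.** The threshold form of CVaR [11] and the log-sum-exp form of KL regularization [12] are classical. Guo and Yang [5] use them to reduce the rounds and samples needed to reach a stationary point. They do not consider lower bounds or VC classes.

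## 3 Preliminaries

A *protocol* exchanges messages, each a bit or an example from the sender's sample. It may use public and private coins and any number of rounds. Its output is a classifier determined by the transcript and the public coins. It *$\epsilon$-learns* $\mathcal H$ if (1) holds with probability at least $2/3$ on every input. Its *cost* is the worst-case number of messages. The sample sizes are public. We let each example carry its index in the sender's sample, which can only help the protocol.

By the VC uniform convergence theorem, each party has $O(d/\epsilon^2)$ examples that approximate its own error on all of $\mathcal H$ to within $\epsilon/2$. Exchanging them and minimizing the weighted error gives (1). This is the sampling bound in Table 1.

For a distribution $\mu$ on a finite set and a function $\ell$, the KL-regularized robust objective satisfies

$$
\max_p\ \{\mathbb E_p\ell-\mathrm{KL}(p\|\mu)\}=\ln\mathbb E_\mu e^{\ell}.
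$$

The CVaR uncertainty set at level $e^{-u}$ consists of the distributions $p\le e^u\mu$. Every such $p$ therefore satisfies

$$
\mathrm{KL}(p\|\mu)\le u,\qquad \mathbb E_p\ell\le u+\ln\mathbb E_\mu e^\ell. \tag{2}
$$

For $a\in[-1,1]^m$, let $\mu_a$ be the product distribution on $\{\pm1\}^m$ with mean $a$. For a matrix $W$ with $m$ columns, $\mu_a(W)$ is the product of the probabilities of its rows. We write $e_j$ for the $j$th basis vector and $Q=[-1/2,1/2]^m$. This cube has volume one.

## 4 Hidden-Stump

In this section we analyze the basic instance. Fix $0<\gamma\le1/2$.

> **Construction 1: Hidden-Stump$(m,n,\gamma)$**
>
> 1. Draw $(a,J)$ uniformly from $\{(a,j)\in Q\times[m]:a_j\le0\}$.
> 2. Give Alice a matrix $X$ of $n$ independent rows from $\mu_{a+\gamma e_J}$, all labeled $+1$.
> 3. Independently, give Bob a matrix $Y$ of $n$ independent rows from $\mu_a$, all labeled $-1$.

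Each party can estimate its own means accurately, but neither can recognize $J$ alone, because $a$ is unknown.

For $f:\{\pm1\}^m\to\{\pm1\}$, set $F_f(a)=\mathbb E_{\mu_a}f$. This function is affine in each coordinate and takes values in $[-1,1]$, so $|\partial_jF_f|\le1$. The population error of $f$ is

$$
\frac12-\frac{F_f(a+\gamma e_J)-F_f(a)}4=\frac12-\frac\gamma4\,\partial_JF_f(a). \tag{3}
$$

The stump $f(x)=x_J$ has $\partial_JF_f=1$. We say that $f$ *solves* the instance if $\partial_JF_f(a)\ge1/2$.

We consider protocols in the following form.

**Assumption 4.1.** The protocol is deterministic, and:

1. Every transcript $\tau$ specifies the indices and contents of $t$ distinct rows of $X$ and $t$ distinct rows of $Y$. We list their contents as $W_\tau=(W^A_\tau;W^B_\tau)\in\{\pm1\}^{2t\times m}$.
2. For every matrix $W$, at most $e^B$ transcripts have $W_\tau=W$.

**Remark.** The budget $B$ accounts for bits and indices. The $2tm$ transmitted entries are not charged to it.

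The inputs that produce an attainable transcript $\tau$ form a rectangle. Alice's side fixes $t$ rows and restricts her other rows to a nonempty set $A_\tau$. Define her normalizer by $u_\tau(a)=-\ln\mu_a^{n-t}(A_\tau)\ge0$, and define $v_\tau$ likewise for Bob. If the parties have means $a$ and $b$, then

$$
\Pr[\tau\mid a,b]=\mu_a(W_\tau^A)\,\mu_b(W_\tau^B)\,e^{-u_\tau(a)-v_\tau(b)}. \tag{4}
$$

Let $\mathbb P_1$ be the law of $(a,J,\tau)$ under Construction 1. We compare it with a synchronized law $\mathbb P_0$, in which $(a,J)$ is uniform on $Q\times[m]$ and both parties sample from $\mu_a$. Its density is

$$
p_0(a,j,\tau)=\frac1m\,\mu_a(W_\tau)\,e^{-u_\tau(a)-v_\tau(a)}. \tag{5}
$$

Under $\mathbb P_0$, the index $J$ is independent of $(a,\tau)$. The first lemma bounds the sensitivity of the normalizers,

$$
\xi(a,j,\tau)=|\partial_ju_\tau(a)|+|\partial_jv_\tau(a)|.
$$

**Lemma 4.2.** Under Assumption 4.1, $\mathbb E_0\,\xi\le\sqrt{8nB/m}$.

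Next we account for the transmitted rows. Let $w_1,\dots,w_{2t}$ be column $J$ of $W_\tau$, with Alice's entries first. For $a_J\le0$ and $0\le\rho\le\gamma$, define

$$
\Lambda=\prod_{i=1}^{t}\frac{1+(a_J+\gamma)w_i}{1+a_Jw_i},\qquad
\Gamma(\rho)=\prod_{i=1}^{2t}\frac{1+(a_J+\rho)w_i}{1+a_Jw_i}.
$$

These are the likelihood ratios for moving Alice's mean and for moving both means. For a threshold $K\ge1$, let

$$
G=\{a_J\le0,\ \Lambda\le K,\ \Gamma(\gamma)\ge1/K\}.
$$

**Lemma 4.3.** Under Assumption 4.1,

$$
\mathbb E_0[2\Lambda\mathbb 1_G]\ge1-\frac{2e^{2t\gamma^2}}K-K\sqrt{\frac{2B}m}.
$$

Lemma 4.2 controls only infinitesimal moves. The next lemma controls the accumulated drift

$$
D(\rho)=\int_0^\rho\xi(a+\rho'e_J,J,\tau)\,d\rho'.
$$

**Lemma 4.4.** Under Assumption 4.1,

$$
\mathbb E_0\big[\mathbb 1_G(1-e^{-D(\gamma)})\big]\le K\gamma\sqrt{8nB/m}.
$$

The three lemmas give the main estimate.

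**Theorem 4.5.** Under Assumption 4.1, let $f_\tau$ be any classifier determined by $\tau$. For every $K\ge1$,

$$
\mathbb P_1[f_\tau\text{ solves the instance}]\le\frac{10K}m+\frac{2e^{2t\gamma^2}}K+5K^2\sqrt{\frac{nB}m}.
$$

**Remark.** Take $K$, $n$ and $B$ to be small powers of $m$. The right side then stays small until $t$ reaches order $\gamma^{-2}\ln m$. This is also the number of random examples needed to find $J$ without interaction.

## 5 Hidden-Stump-Sum

We now return to the empirical objective (1). On the domain $[s]\times\{\pm1\}^m$, consider the class that uses one stump in each of $s$ cells:

$$
\mathcal H_{s,m}=\{(r,x)\mapsto x_{j_r}\ :\ j_1,\dots,j_s\in[m]\}.
$$

If $m=2^k$, its VC dimension is $sk$. Indeed, it has $2^{sk}$ members, and in each cell one can choose $k$ points whose $m$ columns list all sign patterns.

> **Construction 2: Hidden-Stump-Sum$(s,m,\epsilon)$**
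>
> 1. Set $\gamma=64\epsilon$ and $n=\lceil m^{1/3}\rceil$.
> 2. In each cell $r\in[s]$, run Construction 1 independently. Call its parameters $(a^r,J_r)$.

**Theorem 5.1.** Let $0<\epsilon\le1/128$ and $m\ge(s/\epsilon)^{24}$. Suppose a protocol $\epsilon$-learns $\mathcal H_{s,m}$ on inputs with $s\lceil m^{1/3}\rceil$ examples per party, using at most $m^{1/6}$ messages. Then on some execution it sends more than

$$
10^{-7}\,\frac{s\ln m}{\epsilon^2}
$$

examples.

**Corollary 5.2.** Let $0<\epsilon\le1/128$ and let $d\ge24\log_2(1/\epsilon)$ be an integer. The worst-case cost of $\epsilon$-learning a class of VC dimension at most $d$ is $\Theta(d/\epsilon^2)$. The lower bound holds on inputs whose total bit length is polynomial in $d/\epsilon$.

**Remark.** The case $s=1$, $m=2^d$ is the statement about stumps in the abstract. It also restricts bounds with an unspecified dependence on $d$. Suppose cost $C(d)\,\epsilon^{-2+\kappa}\,\mathrm{polylog}|S|$ is achievable for all classes, for some fixed $\kappa>0$. Taking $\epsilon=2^{-d/24}$ forces $C(d)\ge2^{\kappa d/24}/\mathrm{poly}(d)$.

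Since $\mathrm{OPT}\le1$, the corollary with $\alpha+\epsilon$ in place of $\epsilon$ also gives a lower bound of $\Omega(d/(\alpha+\epsilon)^2)$ for error $(1+\alpha)\mathrm{OPT}+\epsilon$.

## 6 Hidden-Stump-Robust

Finally, we replace the pooled error by $\Psi(L_{S_A}(f),L_{S_B}(f))$.

**Assumption 6.1.** For all $x,y\in[0,1]$, we have $(x+y)/2\le\Psi(x,y)\le\max\{x,y\}$.

This covers the worst-group error, CVaR at every level, and the KL-regularized objective $\lambda\ln\big((e^{x/\lambda}+e^{y/\lambda})/2\big)$ for every $\lambda>0$.

**Theorem 6.2.** Under Assumption 6.1 and the conditions of Corollary 5.2, there is a class of VC dimension at most $d+1$ with the following property. Every protocol that comes within $\epsilon/4$ of the best value of $\Psi$ in the class, with probability at least $2/3$ on every input, has cost $\Omega(d/\epsilon^2)$.

**Remark.** The three objectives above are $1$-Lipschitz in the maximum norm, so sampling matches this bound for each of them.

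## 7 Conclusions

For $d\ge24\log_2(1/\epsilon)$, interaction, randomization and improper output together save only a constant factor over sampling in the worst case. Two parties suffice for this conclusion.

The result has two limits. It does not determine the rate for a fixed class as $\epsilon\to0$, including the case of half-planes raised in [1]. It also uses the rule of [1] that a transmitted example belongs to its sender's sample. A party allowed to send arbitrary domain points at unit cost could encode its vector of empirical means in a few of them.

## A Analysis of Hidden-Stump

### A.1 Proof of Lemma 4.2

Fix $\tau$ and $a\in Q$. The score of Alice's $n-t$ unsent rows is the vector $Z$ with coordinates

$$
Z_j=\sum_{i\text{ unsent}}\frac{X_{ij}-a_j}{1-a_j^2}.
$$

Under $\mu_a^{n-t}$, the summands over all $i,j$ are independent and centered, and each lies in an interval of length at most $8/3$. Hoeffding's lemma gives, for every $g\in\mathbb R^m$,

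$$
\ln\mathbb E\,e^{\langle g,Z\rangle}\le\tfrac89n\|g\|^2\le n\|g\|^2.
$$

Let $p$ be $\mu_a^{n-t}$ conditioned on $A_\tau$. Then $p\le e^{u_\tau(a)}\mu_a^{n-t}$, and differentiation gives $\nabla u_\tau(a)=-\mathbb E_pZ$. Apply (2) with $\ell=\langle g,Z\rangle$ and $g=\mathbb E_pZ/(2n)$:

$$
\frac{\|\nabla u_\tau(a)\|^2}{2n}\le u_\tau(a)+\frac{\|\nabla u_\tau(a)\|^2}{4n}.
$$

Thus $\|\nabla u_\tau(a)\|^2\le4n\,u_\tau(a)$, and the same holds for $v_\tau$.

By (4) and Assumption 4.1,

$$
\mathbb E_0\big[e^{u_\tau(a)+v_\tau(a)}\mid a\big]=\sum_\tau\mu_a(W_\tau)\le e^B.
$$

Jensen's inequality gives $\mathbb E_0[u_\tau(a)+v_\tau(a)]\le B$. Since $J$ is uniform and independent of $(a,\tau)$,

$$
\mathbb E_0\,\xi^2\le\frac2m\,\mathbb E_0\big[\|\nabla u_\tau(a)\|^2+\|\nabla v_\tau(a)\|^2\big]\le\frac{8nB}m.
$$

Cauchy–Schwarz completes the proof. ∎

### A.2 Proof of Lemma 4.3

Given $a$, equation (4) and Assumption 4.1 imply

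$$
\mathbb P_0[W_\tau=W\mid a]\le e^B\mu_a(W).
$$

By (2), this law has divergence at most $B$ from $\mu_a^{2t}$. The latter is a product over columns, so the divergences of the $m$ column marginals sum to at most $B$.

Let $\mathbb Q_0$ be the law of $(a,J,w)$ in which $(a,J)$ is uniform on $Q\times[m]$ and the $w_i$ are independent signs with mean $a_J$. Averaging over $a$ and $J$, the $\mathbb P_0$-law of $(a,J,w)$ has divergence at most $B/m$ from $\mathbb Q_0$. The variable $2\Lambda\mathbb 1_G$ is a function of $(a,J,w)$ with values in $[0,2K]$. Pinsker's inequality therefore gives

$$
\mathbb E_0[2\Lambda\mathbb 1_G]\ge\mathbb E_{\mathbb Q_0}[2\Lambda\mathbb 1_G]-K\sqrt{2B/m}. \tag{6}
$$

The expectation on the right equals $\mathbb Q_1(G)$, where $\mathbb Q_1$ is defined as follows. The pair $(a,J)$ is drawn as in Construction 1. The $w_i$ are then independent, with mean $a_J+\gamma$ for $i\le t$ and mean $a_J$ for $i>t$.

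For $b,c\in[-1/2,1/2]$ and a random sign $w$ with mean $b$,

$$
\mathbb E\,\frac{1+cw}{1+bw}=1,\qquad
\mathbb E\,\frac{1+bw}{1+cw}=1+\frac{(b-c)^2}{1-c^2}\le e^{2(b-c)^2}.
$$

The second relation gives $\mathbb E_{\mathbb Q_1}\Lambda\le e^{2t\gamma^2}$. Applying the first to Alice's entries and the second to Bob's gives $\mathbb E_{\mathbb Q_1}[1/\Gamma(\gamma)]\le e^{2t\gamma^2}$. By Markov's inequality, $\mathbb Q_1(G)\ge1-2e^{2t\gamma^2}/K$. Substituting in (6) proves the lemma. ∎

### A.3 Proof of Lemma 4.4

The function $\ln\Gamma$ is concave and $\Gamma(0)=1$. Hence on $G$ we have $\Gamma(\rho)\ge1/K$ for all $\rho\in[0,\gamma]$.

Fix $(a,j,\tau)\in G$ and write $a^{(\rho)}=a+\rho e_j$. This point lies in $Q$, because $a_j\le0$ and $\gamma\le1/2$. The sum $u_\tau+v_\tau$ changes by at most $D(\rho)$ between $a$ and $a^{(\rho)}$. By (5),

$$
p_0(a^{(\rho)},j,\tau)\ge\Gamma(\rho)e^{-D(\rho)}p_0(a,j,\tau)\ge\frac{e^{-D(\rho)}}K\,p_0(a,j,\tau). \tag{7}
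$$

We also have

$$
1-e^{-D(\gamma)}=\int_0^\gamma\xi(a^{(\rho)},j,\tau)\,e^{-D(\rho)}\,d\rho.
$$

Multiply by $p_0(a,j,\tau)$, integrate over $G$, and use (7):

$$
\mathbb E_0\big[\mathbb 1_G(1-e^{-D(\gamma)})\big]
\le K\int_0^\gamma\sum_{j,\tau}\int_{\{a\in Q:\,a_j\le0\}}\xi(a^{(\rho)},j,\tau)\,p_0(a^{(\rho)},j,\tau)\,da\,d\rho.
$$

For fixed $j$ and $\rho$, the translation $a\mapsto a^{(\rho)}$ preserves volume and maps the region of integration into $Q$. The integrand is nonnegative, so the right side is at most $K\gamma\,\mathbb E_0\xi$. Lemma 4.2 completes the proof. ∎

### A.4 Proof of Theorem 4.5

Let $E$ be the event that $f_\tau$ solves the instance. We first bound its probability under $\mathbb P_0$.

The functions $\chi_j(x)=(x_j-a_j)/\sqrt{1-a_j^2}$ are orthonormal under $\mu_a$, and

$$
\partial_jF_f(a)=\frac{\mathbb E_{\mu_a}[f\chi_j]}{\sqrt{1-a_j^2}}.
$$

Bessel's inequality gives $\sum_j(\partial_jF_f(a))^2\le4/3$ for every classifier $f$ and every $a\in Q$. At most five indices can therefore have $\partial_jF_f(a)\ge1/2$. Since $J$ is independent of $(a,\tau)$, we obtain $\mathbb P_0(E)\le5/m$.

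By (4) and (5),

$$
\frac{d\mathbb P_1}{d\mathbb P_0}=2\,\mathbb 1[a_J\le0]\,\Lambda\,e^{u_\tau(a)-u_\tau(a+\gamma e_J)}\ge2\Lambda\mathbb 1_G\,e^{-D(\gamma)}.
$$

Using $\Lambda\le K$ on $G$,

$$
\mathbb P_1(E^c)\ge\mathbb E_0[2\Lambda\mathbb 1_G]-2K\,\mathbb E_0\big[\mathbb 1_G(1-e^{-D(\gamma)})\big]-2K\,\mathbb P_0(E).
$$

Lemmas 4.3 and 4.4 now give

$$
\mathbb P_1(E)\le\frac{2e^{2t\gamma^2}}K+K\sqrt{\frac{2B}m}+2K^2\gamma\sqrt{\frac{8nB}m}+\frac{10K}m.
$$

The theorem follows from $\gamma\le1/2$, $K\ge1$, $n\ge1$ and $\sqrt2+\sqrt8<5$. ∎

## B Analysis of Hidden-Stump-Sum

### B.1 Proof of Theorem 5.1

Set

$$
z=m^{1/24},\qquad t=\Big\lfloor\frac{\ln z}{2\gamma^2}\Big\rfloor,\qquad K=z^2,\qquad B=z^5.
$$

Then $z\ge s/\epsilon\ge128$ and $z^8\le n\le2z^8$, and the protocol sends at most $z^4$ messages. Since $\gamma=64\epsilon\le1/2$,

$$
\frac{\ln m}{393216\,\epsilon^2}=\frac{\ln z}{4\gamma^2}\le t\le z^3\le n.
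$$

Suppose the protocol never sends more than $10^{-7}s\ln m/\epsilon^2$ examples. This number is at most $st/20$. By averaging, we can fix all coins so that the protocol satisfies (1) with probability at least $2/3$ under Construction 2. Let $f$ be its output.

**Step 1: each cell is rarely solved.** Fix a cell $r$ and condition on the data in all other cells. What remains is a deterministic protocol on the matrices of cell $r$. Modify it in two ways:

- A party about to send the $(t+1)$st example of the transcript from cell $r$ sends a stop symbol instead. The output is then a constant classifier.
- After the protocol ends or stops, each party sends its lowest-indexed unsent rows of cell $r$ until it has sent exactly $t$ distinct rows of that cell.

The *pattern* of a transcript is obtained by deleting the contents of the examples and keeping their indices. It has at most $z^4+2t\le2z^4$ entries. Counting senders, bits, indices, the stop symbol and a blank, each entry has at most $2sn+7\le z^{10}$ values. There are therefore at most

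$$
\exp(20z^4\ln z)\le e^{B}
$$

patterns. The other cells are fixed, so the pattern and $W_\tau$ determine the transcript. Thus Assumption 4.1 holds. By Theorem 4.5, the modified protocol solves cell $r$ with probability at most

$$
10z^{-22}+\frac2z+5\sqrt2\,z^{-3/2}\le\frac3z<\frac1{20}.
$$

Let $T_r$ be the number of examples from cell $r$ that the original protocol sends. The two protocols have the same output when $T_r\le t$. Hence

$$
\Pr[f(r,\cdot)\text{ solves cell }r]\le\frac1{20}+\frac{\mathbb E\,T_r}t.
$$

Since $\sum_rT_r\le st/20$, the expected fraction of solved cells is at most $1/10$. By Markov's inequality, with probability at least $4/5$ at least half of the cells are unsolved.

**Step 2: unsolved cells cause population error.** Let $L$ denote population error given the parameters, averaged over the cells, and let $h^*(r,x)=x_{J_r}$. By (3),

$$
L(f)-L(h^*)=\frac\gamma{4s}\sum_{r=1}^s\big(1-\partial_{J_r}F_{f(r,\cdot)}(a^r)\big).
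$$

Every summand is nonnegative, and an unsolved cell contributes more than $1/2$. So with probability at least $4/5$,

$$
L(f)-L(h^*)\ge\gamma/16=4\epsilon. \tag{8}
$$

**Step 3: empirical error follows population error.** We use the sample compression argument of [13]. Condition on all parameters $(a^r,J_r)$. The $N=2sn$ examples are then independent.

The original protocol also has at most $e^B$ patterns. For a pattern $\sigma$, let $I_\sigma$ be the set of example positions it names, so $|I_\sigma|\le z^4\le N\epsilon$. Fill $\sigma$ with the examples at those positions, and let $f_\sigma$ be the output on the resulting transcript. If that transcript is not attainable, let $f_\sigma$ be constant. The true output $f$ is always one of the $f_\sigma$.

For fixed $\sigma$, the classifier $f_\sigma$ is independent of the examples outside $I_\sigma$. By Hoeffding's inequality, its number of mistakes on them falls below its conditional mean by $N\epsilon$ or more with probability at most

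$$
e^{-2N\epsilon^2}\le e^{-4z^6}.
$$

That mean is at least $NL(f_\sigma)-|I_\sigma|$. Take a union bound over $\sigma$, and apply Hoeffding's inequality once more to $h^*$. Except with probability $(e^{z^5}+1)e^{-4z^6}<1/20$,

$$
L_S(f)\ge L(f)-2\epsilon\qquad\text{and}\qquad L_S(h^*)<L(h^*)+\epsilon. \tag{9}
$$

By (8) and (9), $L_S(f)>L_S(h^*)+\epsilon$ with probability at least $3/4$. Since $h^*\in\mathcal H_{s,m}$, this contradicts the success probability of $2/3$. ∎

### B.2 Proof of Corollary 5.2

The upper bound was given in Section 3. For the lower bound, set

$$
k=\min\{d,\lceil24\log_2(d/\epsilon)\rceil\},\qquad s=\lfloor d/k\rfloor,\qquad m=2^k.
$$

The VC dimension $sk$ lies between $d/2$ and $d$. If $k=d$, then $s=1$ and $m\ge\epsilon^{-24}$. Otherwise $m\ge(d/\epsilon)^{24}\ge(s/\epsilon)^{24}$. Theorem 5.1 applies in both cases, so every protocol has cost at least

$$
\min\{m^{1/6},\ 10^{-7}s\ln m/\epsilon^2\}.
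$$

With $z=m^{1/24}$, we have $s\ln m/\epsilon^2\le24z^2\ln z\le z^4$. The minimum is therefore the second term, which is $\Omega(d/\epsilon^2)$. Finally, $m\le2(d/\epsilon)^{24}$, so the inputs have polynomial length. ∎

## C Analysis of Hidden-Stump-Robust

**Proof of Theorem 6.2.** Use the parameters of Appendix B.2, and let $M=s\lceil m^{1/3}\rceil$ be the size of each party's sample. Add $M$ new ordered points to the domain. Extend each $h\in\mathcal H_{s,m}$ in $M+1$ ways, by predicting $+1$ on exactly the first $\theta$ new points, for $0\le\theta\le M$. This raises the VC dimension by one.

Given an input $S$ of the original problem, Alice appends all new points with label $+1$, and Bob appends them with label $-1$. Suppose $f$ makes $e_A$ and $e_B$ mistakes on the original samples and predicts $+1$ on $\theta$ new points. Its two errors on the extended input are

$$
\frac{e_A+M-\theta}{2M}\qquad\text{and}\qquad\frac{e_B+\theta}{2M}.
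$$

Their mean is $L_S(f)/2+1/4$, whatever $\theta$ is.

Let $h$ minimize $L_S$ over $\mathcal H_{s,m}$. Extend it using $\theta=\lfloor(M+e_A-e_B)/2\rfloor$, computed from its own mistake counts. Its two extended counts then differ by at most one, so the larger error exceeds the mean by at most $1/(4M)$. By Assumption 6.1, any $f$ within $\epsilon/4$ of the best value of $\Psi$ satisfies

$$
\frac{L_S(f)}2\le\frac{L_S(h)}2+\frac1{4M}+\frac\epsilon4.
$$

Since $M\ge1/\epsilon$, this implies (1).

Now let a protocol for the extended problem have cost $C$. Simulate it by prefixing each message with a flag bit and sending each new point as its binary index. The simulation $\epsilon$-learns $\mathcal H_{s,m}$. It sends at most $C$ examples and at most $C(2+\log_2M)\le Cz$ messages.

If $C\le10^{-7}s\ln m/\epsilon^2$, then $C\le z^3$ and $Cz\le m^{1/6}$, which contradicts Theorem 5.1. Hence $C=\Omega(d/\epsilon^2)$. ∎
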